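# The Value of Feedback in Online Shortest Path Routing: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talebi, Zou, Combes, Proutiere and Johansson gave asymptotic regret lower bounds for routing packets over links with unknown geometric delays. They treat source routing with end-to-end feedback, source routing with per-link feedback, and hop-by-hop routing, and find that the last two bounds coincide. This paper proves all three bounds together from Wald's identity and Jensen's inequality. Each packet is counted by the route it turns out to have followed, so it does not matter where that route was decided, and no Markov chain theory is needed. We also prove directly that the constants cannot be improved. The hop-by-hop bound concerns loop-free routes. We show that it can fail by a factor proportional to the network size when packets may loop, and we determine the correct constant in that case.

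## I. Introduction

A router that does not know the quality of its links has to send some packets along inferior paths in order to rule them out. The resulting excess delay is called regret. For a good policy it grows logarithmically in the number $N$ of packets. The constant in front of $\log N$ may depend on what the router observes and on where it takes its decisions.

The main result of Talebi et al. [1, Theorems 4.1–4.3] identifies this constant in three scenarios. It equals $c_1(\theta)$ for source routing with end-to-end delays and $c_2(\theta)$ for source routing with per-link delays. It is still $c_2(\theta)$ when a new link may be chosen after every transmission attempt. Their proof encodes each scenario as a controlled Markov chain and invokes the theorem of Graves and Lai [2]. The hop-by-hop case also requires stationary distributions, a second notion of regret based on throughput, and a lemma converting it back to delay.

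Our contributions are as follows.

**1. A short proof of the lower bounds.** Under any policy, the expected number of attempts on a link is the expected number of successes divided by the success probability. The successes are determined by the routes actually followed. Regret and information are therefore the same linear functions of the expected route counts, whether routes are chosen in advance or along the way. One application of Jensen's inequality then shows how much information is needed. Appendix A contains the entire proof, and Table I compares it with earlier arguments.

**2. Tightness and the role of loops.** For each parameter $\theta$ we give a uniformly good source-routing policy that attains the bound at $\theta$. We also show that the hop-by-hop bound is false without the restriction to loop-free routes, and we prove its replacement. The proof of the three lower bounds uses none of this.

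| Argument | Bound on information | Decisions inside the network |
|---|---|---|
| Talebi et al. [1] | Graves–Lai theorem | Stationary laws, throughput regret, optional stopping |
| Divergence method [4], [5], [9]–[11] | Data processing, then an estimate of the binary divergence | State–action program with flow constraints |
| This paper | Jensen's inequality | Same argument as for source routing |

*Table I. Ingredients of the lower bound proofs.*

Section II discusses earlier work and Section III sets up the model. Section IV states the lower bounds, Section V gives the matching policy, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

Logarithmic regret lower bounds originate with Lai and Robbins [3], and were extended to controlled Markov chains in [2]. The simplest general method we know is that of Kaufmann et al. [4] and Garivier et al. [5]. It decomposes the divergence between two laws of the history, passes to two Bernoulli laws by data processing, and estimates their divergence. Balsubramani [6] gives a recent account. Lattimore and Szepesvári [7] and Dong and Ma [8] use the same decomposition in structured problems. This method readily gives the two source-routing bounds.

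For Markov decision processes, lower bounds of this kind have been obtained in the deterministic [9], finite-horizon [10] and communicating [11] cases. They are programs over state–action frequencies with flow constraints. To recover the hop-by-hop bound from an average-reward result, one must still turn flows into paths and time slots into packets. Cycles are the natural units of exploration in [9], and they play a similar role in Section IV-B.

Our tools are classical. The divergence decomposition through Wald's identity [12] is used in [4]. Our use of Jensen's inequality is the elementary half of the Donsker–Varadhan formula [13]. The simplification comes from counting realized routes, and from taking the logarithm of a count as the test function. For source routing the saving over [5] is modest: data processing and the binary divergence disappear. For hop-by-hop routing, the whole reduction to a decision process disappears.

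The policy of Section V follows the test-then-exploit scheme of [2], [7], [8], with a goodness-of-fit test in the spirit of Hoeffding [14]. We do not revisit the finite-time analysis of the index policies in [1].

## III. Online Shortest Path Routing Problems

### A. Network Model

Let $G=(V,E)$ be a finite directed graph with source $s$ and destination $d$. An attempt on link $i$ takes one slot. In slot $t$ it succeeds if $X_i(t)=1$, where the $X_i(t)$ are independent Bernoulli variables with means $\theta_i\in(0,1]$. Repeating attempts until success gives a geometric delay with mean $1/\theta_i$.

Let $\mathcal P$ be the set of loop-free paths from $s$ to $d$, and let $H$ be their maximal length. Write $p_i$ for the number of times $p$ uses link $i$. Set
$$D_\theta(p)=\sum_i \frac{p_i}{\theta_i},\qquad \Delta_p=D_\theta(p)-D_\theta(p^\star),\qquad \Delta_{\min}=\min_{p\in\mathcal P\setminus\{p^\star\}}\Delta_p,$$
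where $p^\star$ is the unique minimizer of $D_\theta$ (see Remark 4.1). Alternative parameters $\lambda$ range over all of $(0,1]^E$ and may have several optimal paths.

### B. Online Routing Policies and Feedback

Packets are delivered one after another, with one attempt per slot. The *route* of a packet is the sequence of links on which it was successfully transmitted. Policies may be randomized, and fall into three classes.

- $\Pi_1$: the source chooses a path in $\mathcal P$ and observes the end-to-end delay (bandit feedback).
- $\Pi_2$: the source chooses a path in $\mathcal P$ and observes the delay on each of its links (semi-bandit feedback).
- $\Pi_3$: in every slot, a link leaving the packet's current node is chosen using all earlier successes and failures. The resulting routes belong to $\mathcal P$.

Thus $\Pi_1\subset\Pi_2\subset\Pi_3$. A policy in $\Pi_3$ may switch links after any failure. The condition on its routes is automatic in an acyclic network, and Section IV-B removes it.

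### C. Performance Metrics and Objectives

If $D^\pi(n)$ is the delay of packet $n$ under policy $\pi$, the regret is
$$R^\pi(N)=\mathbb E_\theta\sum_{n=1}^N D^\pi(n)-ND_\theta(p^\star).$$
Let $N_p$ be the number of packets among the first $N$ whose route is $p$, and let $n_p=\mathbb E_\theta N_p$.

A policy is *uniformly good* if, for every $\lambda$ and every $\alpha>0$, the expected number under $\lambda$ of these packets whose route is suboptimal for $\lambda$ is $o(N^\alpha)$. We seek the infimum of $\liminf_N R^\pi(N)/\log N$ over the uniformly good policies of each class. For $\Pi_3$ we call it $c_3(\theta)$.

## IV. Fundamental Performance Limits

### A. Regret Lower Bounds

Let $\psi^p_\theta$ be the law of the end-to-end delay on $p$. The Kullback–Leibler divergence between geometric laws with parameters $u$ and $v$ is
$$\mathrm{KLG}(u,v)=\log\frac uv+\Big(\frac1u-1\Big)\log\frac{1-u}{1-v},\tag{1}$$
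since a delay consists of one success and, on average, $1/u-1$ failures. Throughout, a term with coefficient zero is zero. For the two kinds of feedback, the information carried by one packet on $p$ is
$$I_1^p(\lambda)=\mathrm{KL}(\psi_\theta^p\,\|\,\psi_\lambda^p),\qquad I_2^p(\lambda)=\sum_i p_i\,\mathrm{KLG}(\theta_i,\lambda_i).$$

Consider the parameters $\lambda$ for which $p^\star$ is suboptimal. Let $B_1(\theta)$ consist of those for which $(\lambda_i)_{i\in p^\star}$ is a permutation of $(\theta_i)_{i\in p^\star}$. Let $B_2(\theta)$ consist of those with $\lambda_i=\theta_i$ for all $i\in p^\star$. For $j=1,2$, define
$$c_j(\theta)=\inf\Big\{\sum_{p\ne p^\star}x_p\Delta_p\;:\;x\ge0,\ \ \sum_{p\ne p^\star}x_pI_j^p(\lambda)\ge1\ \text{ for all }\lambda\in B_j(\theta)\Big\}.\tag{2}$$

**Theorem 4.1** ([1, Theorems 4.1–4.3]). *Every uniformly good policy $\pi$ satisfies*
$$\liminf_{N\to\infty}\frac{R^\pi(N)}{\log N}\ \ge\ \begin{cases}c_1(\theta)&\text{if }\pi\in\Pi_1,\\ c_2(\theta)&\text{if }\pi\in\Pi_2\text{ or }\pi\in\Pi_3.\end{cases}$$

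The proof, in Appendix A, shows that the limit points of $(n_p/\log N)_{p\ne p^\star}$ are feasible in (2). Corollary 5.2 shows that the bounds are attained, so that $c_3(\theta)=c_2(\theta)$.

*Remark 4.1.* Uniqueness of $p^\star$ is implicit in [1] and is necessary. On two parallel links with the same success probability in $(0,1)$, every policy has zero regret. Yet $B_j(\theta)$ contains parameters arbitrarily close to $\theta$, so (2) is infeasible and its value is $+\infty$.

### B. Routes with Loops

In [1], the paths and the control laws are loop-free, but the verbal description of hop-by-hop policies does not expressly forbid a packet to revisit a node. We now treat that reading as well.

Let $\mathcal W$ be the set of walks from $s$ that end on first reaching $d$. The definitions of $D_\theta(w)$, $\Delta_w$, $N_w$ and $I_2^w$ apply to $w\in\mathcal W$, with $w_i$ counting the traversals of link $i$. Let $\bar c(\theta)$ be the value of (2) for $j=2$ when $x$ ranges over finitely supported vectors indexed by $\mathcal W\setminus\{p^\star\}$.

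**Theorem 4.2.** *Every uniformly good hop-by-hop policy with routes in $\mathcal W$ satisfies $\liminf_N R^\pi(N)/\log N\ge\bar c(\theta)$.*

Clearly $\bar c(\theta)\le c_2(\theta)$, with equality in acyclic networks. In general the two can be far apart.

**Proposition 4.3.** *For every integer $K\ge12$ there are a network with $K+3$ links and a parameter $\theta$ such that $c_2(\theta)>K/6$ and $\bar c(\theta)\le160$.*

In this example, a packet can inspect a chain of links and return to the source, avoiding a very slow exit link. By Theorem 5.1 below, uniformly good policies approach $\bar c(\theta)$. The bound $c_2(\theta)$ is therefore false for policies that may loop.

## V. Routing Policies Matching the Bounds

Fix $\theta$, $j\in\{1,2\}$ and a vector $x$ feasible in (2). Let $\nu^p$ be the law under $\theta$ of the feedback from one packet on $p$. Call a sample of size $k\ge1$ *typical for $\nu^p$* if every value $y$ has empirical frequency at least $\nu^p(y)-k^{-1/3}$. The empty sample is typical.

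The policy uses some packets as *probes*. It records their feedback in one list per path, and keeps the lists from stage to stage. Set $k_p(m)=\lceil x_pm\rceil$ for $p\ne p^\star$, and $k_{p^\star}(m)=m^2$.

**Algorithm 1.** In stage $m=1,2,\dots$:

1. Probe each path $p$ until its list has at least $k_p(m)$ entries.
2. If, for every $p$, the first $k_p(m)$ entries are typical for $\nu^p$, set $q=p^\star$. Otherwise extend all lists to at least $m^2$ entries, and let $q$ be a path whose first $m^2$ entries have the least total delay.
3. Send $\lceil e^m\rceil$ packets on $q$, ignoring their feedback.

**Theorem 5.1.** *Algorithm 1 is a uniformly good policy in $\Pi_j$, and its regret under $\theta$ is at most*
$$\Big(\sum_{p\ne p^\star}x_p\Delta_p\Big)\log N+O(1).$$
*If instead $x$ is feasible for $\bar c(\theta)$, run the algorithm on $\mathcal P\cup\operatorname{supp}x$, observing the delay of each link traversal. It is again uniformly good and satisfies the same bound.*

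**Corollary 5.2.** *For $j=1,2$, some uniformly good $\pi\in\Pi_j$ satisfies $R^\pi(N)/\log N\to c_j(\theta)<\infty$. Consequently $c_1(\theta)\ge c_2(\theta)=c_3(\theta)$.*

*Remark 5.1.* Algorithm 1 is uniformly good over all parameters, but it is tuned to be optimal at the given $\theta$. This suffices to identify the best constants. The existence of one policy that is optimal at every $\theta$ simultaneously is quoted from [2] in the discussion in [1]. We neither use nor reprove that statement.

## VI. Conclusions and Future Work

Hop-by-hop decisions do not lower the asymptotic regret, because the expected counts of realized routes determine both regret and information. Allowing more routes can lower it. When loops are permitted, the best constant is $\bar c(\theta)$, and source routing along walks already approaches it. It would be interesting to characterize the networks in which $\bar c(\theta)=c_2(\theta)$ for every $\theta$.

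## Appendix A. Proof of Theorem 4.1

Since $\Pi_2\subset\Pi_3$, there are two cases: $j=1$ with $\pi\in\Pi_1$, and $j=2$ with $\pi\in\Pi_3$. Until Step 4, $\lambda$ denotes an element of $B_j(\theta)$ for which all $I_j^p(\lambda)$ are finite. Note that $I_j^{p^\star}(\lambda)=0$.

**Step 1: Counting.** Let $T_i$ and $S_i$ be the numbers of attempts and successes of the first $N$ packets on link $i$. Whether slot $t$ holds such an attempt is decided before $X_i(t)$ is seen. Summing over $t$ therefore gives Wald's identity,
$$\theta_i\,\mathbb E_\theta T_i=\mathbb E_\theta S_i=\sum_p p_i\,n_p.\tag{3}$$
The second equality is the definition of a route. The total delay is $\sum_iT_i$, so
$$R^\pi(N)=\sum_{p\ne p^\star}n_p\Delta_p.\tag{4}$$

Let $\omega$ be the finite sequence of choices and feedback up to the delivery of packet $N$, and put $L=\log\big(\mathbb P_\theta(\omega)/\mathbb P_\lambda(\omega)\big)$. The policy's choice probabilities cancel in this ratio. For $j=2$ this leaves
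$$L=\sum_i\Big[S_i\log\frac{\theta_i}{\lambda_i}+(T_i-S_i)\log\frac{1-\theta_i}{1-\lambda_i}\Big],$$
whose mean is $\sum_i\mathbb E_\theta[S_i]\,\mathrm{KLG}(\theta_i,\lambda_i)$ by (1) and (3). For $j=1$, a packet sent on $p$ with delay $D$ contributes $\log(\psi^p_\theta(D)/\psi^p_\lambda(D))$, whose conditional mean is $I_1^p(\lambda)$. In both cases,
$$\mathbb E_\theta L=\sum_{p\ne p^\star}n_pI_j^p(\lambda).\tag{5}$$

**Step 2: Jensen's inequality.** Let $Z=1+N_{p^\star}$. Summing over histories gives $\mathbb E_\theta[Ze^{-L}]\le\mathbb E_\lambda Z$. Concavity of $\log(1+\cdot)$ on $[0,N]$ gives $\log Z\ge(N_{p^\star}/N)\log(1+N)$. Hence
$$\frac{n_{p^\star}}N\log(1+N)-\mathbb E_\theta L\ \le\ \mathbb E_\theta\log(Ze^{-L})\ \le\ \log\mathbb E_\lambda Z.$$
The path $p^\star$ is the only optimal one under $\theta$, and it is suboptimal under $\lambda$. As $\pi$ is uniformly good, $n_{p^\star}/N\to1$ and $\log\mathbb E_\lambda Z=o(\log N)$. Therefore
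$$\liminf_{N\to\infty}\frac{\mathbb E_\theta L}{\log N}\ge1.\tag{6}$$

**Step 3: The limit.** We may assume that $\ell=\liminf_N R^\pi(N)/\log N$ is finite. Along a sequence of $N$ realizing $\ell$, the vector $(n_p/\log N)_{p\ne p^\star}$ is bounded, by (4) and $\Delta_p>0$. Let $x$ be a limit point along that sequence; it does not depend on $\lambda$. By (4)–(6),
$$\sum_{p\ne p^\star}x_p\Delta_p=\ell,\qquad \sum_{p\ne p^\star}x_pI_j^p(\lambda)\ge1.\tag{7}$$

**Step 4: Infinite divergences.** These can occur when some $\lambda_i=1$. Given any $\lambda\in B_j(\theta)$, form $\lambda'$ by multiplying the coordinates outside $p^\star$ by $1-\varepsilon$. For small $\varepsilon>0$ we still have $\lambda'\in B_j(\theta)$.

All $I_j^p(\lambda')$ are finite. For $j=2$ this follows from (1). For $j=1$, each $p\ne p^\star$ has a link $i\notin p^\star$. Placing all failures on that link gives $\psi^p_{\lambda'}(k)\ge C(1-\lambda_i')^k$ on the support of $\psi_\theta^p$, for some $C>0$, and $\psi^p_\theta$ has finite mean.

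Each geometric probability under $\lambda'$ is at least $1-\varepsilon$ times its value under $\lambda$, so $I_j^p(\lambda')\le I_j^p(\lambda)-H\log(1-\varepsilon)$. Applying (7) to $\lambda'$ and letting $\varepsilon\to0$ proves (7) for $\lambda$.

Thus $x$ is feasible in (2), and $\ell\ge c_j(\theta)$. ∎

## Appendix B. Proofs of Theorem 4.2 and Proposition 4.3

### A. Theorem 4.2

Take a sequence of $N$ along which $R^\pi(N)/\log N$ tends to its lower limit $\ell$, which we may assume finite. The expected numbers of attempts are then finite, and Steps 1 and 2 of Appendix A hold with sums over $\mathcal W$.

Erasing the cycles of a walk $w$ leaves a path $p\in\mathcal P$ with
$$\Delta_w=\Delta_p+\sum_i\frac{w_i-p_i}{\theta_i}.$$
Hence $w_i\le\max(1,1/\Delta_{\min})\,\Delta_w$ for $i\notin p^\star$. By (4), the numbers
$$z_i(N)=\sum_w \frac{w_in_w}{\log N},\qquad i\notin p^\star,$$
are bounded. Pass to a subsequence on which they converge to limits $z_i$. By (5), (6) and the perturbation of Step 4,
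$$\sum_{i\notin p^\star}z_i\,\mathrm{KLG}(\theta_i,\lambda_i)\ge1\qquad\text{for all }\lambda\in B_2(\theta).$$

Fix $\eta>0$. For large $N$ in the subsequence, $(1+\eta)z_i(N)>z_i$ whenever $z_i>0$. These finitely many strict inequalities survive when the sums defining $z_i(N)$ are restricted to a suitable finite set of walks. The vector $x_w=(1+\eta)n_w/\log N$, restricted to that set, is therefore feasible. This gives $\bar c(\theta)\le(1+\eta)R^\pi(N)/\log N$. Let $N\to\infty$ and then $\eta\to0$. ∎

### B. Proposition 4.3

Take nodes $s=v_0,v_1,\dots,v_K$ and $d$, with the following links:

- a chain $v_0\to v_1\to\dots\to v_K$ and a return link $v_K\to s$, each link having success probability $1/4$;
- an exit link $v_K\to d$ with success probability $1/K^2$;
- a direct link $s\to d$ with success probability $1/(2K)$.

There are two loop-free paths. The direct link is $p^\star$, with mean delay $2K$. The other path $q$ consists of the chain and the exit link, and $\Delta_q=K^2+2K$.

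*Without loops.* Let $\lambda$ equal $2/3$ on the chain, $3/K$ on the exit link, and $\theta$ elsewhere. Then $D_\lambda(q)=11K/6<2K$, so $\lambda\in B_2(\theta)$. By (1) and $K\ge12$,
$$\mathrm{KLG}\big(\tfrac14,\tfrac23\big)=\log\tfrac{2187}{512}<2,\qquad \mathrm{KLG}\big(\tfrac1{K^2},\tfrac3K\big)\le K^2\log\tfrac K{K-3}\le\tfrac{3K^2}{K-3}\le4K.$$
Thus $I_2^q(\lambda)\le6K$, and $c_2(\theta)\ge\Delta_q/(6K)>K/6$.

*With loops.* Let $w$ follow the chain, the return link and the direct link. Then $\Delta_w=4(K+1)\le5K$. Every $\lambda\in B_2(\theta)$ satisfies
$$\sum_{i\in\text{chain}}\Big(\frac1{\lambda_i}-1\Big)<K,$$
so more than $K/2$ chain links have $\lambda_i>1/3$. Since $\mathrm{KLG}(1/4,\cdot)$ increases on $[1/4,1]$, each of them contributes to $I_2^w(\lambda)$ at least
$$\mathrm{KLG}\big(\tfrac14,\tfrac13\big)=\log\tfrac{2187}{2048}\ge\tfrac{139}{2187}>\tfrac1{16}.$$
Hence the single weight $x_w=32/K$ is feasible, and $\bar c(\theta)\le160$. ∎

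## Appendix C. Proofs of Theorem 5.1 and Corollary 5.2

### A. Preliminary

We use the following part of Sanov's theorem [15, Theorem 6.2.10]. Let $\hat\mu_k$ be the empirical law of $k$ independent draws from a law $\mu$ on a countable set. In the total variation topology, which here is the weak topology, $\mathrm{KL}(\cdot\|\mu)$ is lower semicontinuous, and every closed set $F$ satisfies
$$\limsup_{k\to\infty} \frac1k\log\mathbb P(\hat\mu_k\in F)\le-\inf_{\rho\in F}\mathrm{KL}(\rho\|\mu).$$

**Lemma 1.** *Let $\nu,\mu$ be laws on a countable set, and consider $k$ independent draws.*

*(a) Draws from $\nu$ fail to be typical for $\nu$ with probability at most $k^{1/3}e^{-2k^{1/3}}$.*

*(b) For draws from $\mu$, $\limsup_k k^{-1}\log\mathbb P(\text{typical for }\nu)\le-\mathrm{KL}(\nu\|\mu)$.*

*Proof.* Only values with $\nu(y)>k^{-1/3}$ can violate typicality, and there are at most $k^{1/3}$ of them. Hoeffding's inequality and a union bound give (a).

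A typical empirical law is within total variation distance $\sum_y\min(\nu(y),k^{-1/3})$ of $\nu$. This tends to zero by dominated convergence. For (b), apply Sanov's theorem to a closed ball around $\nu$, and shrink its radius using lower semicontinuity. ∎

### B. Theorem 5.1

Regard the lists as independent i.i.d. sequences, drawn in advance and revealed by the probes. Let $A_m$ be the event that the test in stage $m$ passes. For $N\ge2$, the first $N$ packets belong to stages $m\le M=\lceil\log N\rceil$. These stages use $O(M^2)$ probes.

Fix any parameter $\lambda$. Delays have exponential tails. By Chernoff's bound, a comparison based on $m^2$ entries selects a suboptimal path with probability at most $Ce^{-am^2}$, where $C,a>0$ depend on $\lambda$. Since $\sum_m e^{m-am^2}<\infty$, such errors misroute $O(1)$ packets in expectation.

*Regret under $\theta$.* By Lemma 1(a), $\sum_m m^2\,\mathbb P_\theta(A_m^c)<\infty$. Line 2 of the algorithm therefore uses $O(1)$ probes in expectation. Line 1 sends at most $\lceil x_pM\rceil$ probes in total on each $p\ne p^\star$. On $A_m$, line 3 uses $p^\star$. Hence $n_p\le x_p\log N+O(1)$ for $p\ne p^\star$, and (4) gives the regret bound.

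*Uniform goodness.* It remains to count the packets sent in line 3 on the events $A_m$, when $p^\star$ is suboptimal under $\lambda$. We claim that
$$\mathbb P_\lambda(A_m)\le e^{-m+o(m)}.\tag{8}$$
If $I_j^{p^\star}(\lambda)>0$, this follows from Lemma 1(b) applied to the $m^2$ entries for $p^\star$.

If $I_j^{p^\star}(\lambda)=0$, then $\lambda\in B_j(\theta)$. This is immediate for $j=2$. For $j=1$ we argue as in [1, Lemma 2]. The delay on $p^\star$ has generating function
$$\prod_{i\in p^\star}\frac{\lambda_iz}{1-(1-\lambda_i)z}.$$
Its poles determine the values $\lambda_i<1$ with their multiplicities, and the remaining values equal $1$. Equality of the delay laws thus forces $\lambda$ to be a permutation of $\theta$ on $p^\star$. Now independence of the lists, Lemma 1(b) and feasibility of $x$ give
$$\limsup_{m\to\infty}\frac1m\log\mathbb P_\lambda(A_m)\le-\sum_{p\ne p^\star}x_pI_j^p(\lambda)\le-1,$$
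which proves (8).

The expected number of packets in question is therefore at most
$$\sum_{m\le M}\lceil e^m\rceil\,\mathbb P_\lambda(A_m)\le e^{o(M)}=N^{o(1)}.$$
So the policy is uniformly good.

The argument applies unchanged to the finite set of walks $\mathcal P\cup\operatorname{supp}x$, which contains an optimal route for every $\lambda$. ∎

### C. Corollary 5.2

The case $\mathcal P=\{p^\star\}$ is trivial. Otherwise, choose $r$ so large that the delay $D$ on each $p\ne p^\star$ satisfies
$$\mathbb E_\theta\min(D,r)\ge D_\theta(p^\star)+\Delta_{\min}/2.$$
If $\lambda\in B_j(\theta)$, some $p\ne p^\star$ has $D_\lambda(p)<D_\lambda(p^\star)=D_\theta(p^\star)$. Its feedback laws under $\theta$ and $\lambda$ are then at total variation distance at least $\Delta_{\min}/(2r)$. Pinsker's inequality gives $I_j^p(\lambda)\ge\Delta_{\min}^2/(2r^2)$, so a large constant vector is feasible in (2).

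By Step 4 of Appendix A, the constraints with finite coefficients imply the others. The feasible set is thus an intersection of closed half-spaces. Since all $\Delta_p$ with $p\ne p^\star$ are positive, (2) has a minimizer.

Run Algorithm 1 with this minimizer. Theorems 4.1 and 5.1 give $R^\pi(N)/\log N\to c_j(\theta)$. The relations between the three constants follow from Theorem 4.1 and $\Pi_1\subset\Pi_2\subset\Pi_3$. ∎
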